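\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\x}{\underline x}
\newcommand{\xx}{\overline x}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Electric vehicle adoption under jumps and a random policy]{Optimal switch to an electric vehicle under jumps and a random policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Falbo, Ferrari, Rizzini and Schmeck found the optimal time to buy an electric vehicle when the opportunity cost of driving is a diffusion and the policy is constant. We allow the opportunity cost to jump in both directions, provided that its law increases with its initial value. We also let a Markov factor drive the traffic bans and the net purchase cost, the latter being the present value of a stream of payments. Suppose that the net running cost is continuous, strictly increasing in the opportunity cost, and negative when the opportunity cost is low. We show that the optimal barrier is then the unique solution of an equation that does not involve the value function, among barriers that are lower semicontinuous along the factor. We prove this for every non-exploding Engelbert--Schmidt diffusion independent of the factor, and for a Yamada--Watanabe class of jump-diffusions that may depend on the factor, with Lipschitz cost. For a constant policy we determine the threshold and the value for every conservative, stochastically monotone Hunt process on an open interval. A mean-reverting model with L\'evy noise serves as a case study.
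\end{abstract}

\maketitle

\section{Introduction}

Policymakers who wish to reduce urban air pollution promote electric vehicles through purchase incentives and traffic bans. The effect of these instruments depends on when drivers choose to replace their vehicles. The purchase is irreversible and its benefit is uncertain, so this choice is a real option.

In \cite{FFRS} the option is valued when the opportunity cost $X$ of driving on fuel rather than on electricity is a one-dimensional diffusion. The distance driven $\ell$, the frequency $\lambda$ and cost $c$ of the bans, the price $I$ and the incentive $k$ are constants. By \cite[Theorem 2.4]{FFRS}, apart from two degenerate cases, the driver switches when $X$ reaches the root $x^*$ of
\begin{equation}\label{old}
\int_{\x}^{x^*}\big(\ell u+\lambda c-\rho(I-k)\big)\,\psi_\rho(u)m'(u)\,du=0 .
\end{equation}
Here $\rho$ is the discount rate, $\psi_\rho$ is the increasing fundamental solution and $m'$ is the speed density. This model leaves out two features of the market. Spikes in fuel and electricity prices make $X$ jump both upwards and downwards. Moreover, incentives, prices and ban rules change at random.

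\vspace{0.25cm}

\emph{Our work.} We extend the theorem to cover both features. A Markov factor $Y$ drives the policy, and the structural assumption is that the dynamics preserve the order in $X$. Equation \eqref{old} is replaced by the following rule. \emph{On the optimal barrier, the net purchase cost equals the expected cost of keeping the old vehicle forever, computed as if the opportunity cost were capped at the barrier.}

Theorem \ref{main} treats net running costs that are continuous, strictly increasing, and negative for low $X$. It shows that no barrier other than the optimal one can satisfy this equation, among those that are lower semicontinuous along $Y$. It also shows that the optimal barrier does satisfy the equation in two classes of models. The first contains all the diffusions of \cite{FFRS}, with or without spikes, together with an arbitrary independent factor. The second consists of jump-diffusions with H\"older volatility and state-dependent jumps, which may be correlated with the factor.

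For a constant policy, Theorem \ref{const} needs neither class. It gives the threshold, the value function and the division into three cases for every conservative, stochastically monotone Hunt process on an open interval.

\vspace{0.25cm}

\emph{Related literature.} Optimal stopping of one-dimensional diffusions is understood in great generality \cite{LZ}. For L\'evy processes the threshold is given by the bad news principle \cite{BL}. It is classical that order preservation leads to threshold rules \cite{DP}; the difficulty is to locate the threshold. For real-valued Hunt processes, Christensen, Salminen and Ta \cite{CST} prove a verification theorem that requires a representing function with prescribed sign and monotonicity. They compute it for L\'evy processes and diffusions, and they propose the law of the process given its maximum as a way to find it in general. See \cite{CI} for discrete time, \cite{AMR} for downward jumps and \cite{CM} for upward jumps. Theorem \ref{const} constructs the representing function for every monotone process and proves that it is monotone.

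The idea of characterizing a barrier through the process reflected at it is due to Kruse and Strack, in discrete time \cite{KS1} and in continuous time \cite{KS2}. Their work is the closest to ours. In \cite{KS2} the horizon is finite, the state is a diffusion with Lipschitz coefficients, time is the only factor, and barriers are c\`adl\`ag with summable downward jumps. A relative of this idea is the restart formula for the Gittins index \cite{KV}. When $X_t$ is an increasing homeomorphism of its initial value, our equation can formally be rewritten as the representation problem of Bank and El Karoui \cite{BEK}, which was applied to free boundaries in \cite{CF}. Neither of our two classes needs to have such a flow.

Our contribution is existence and uniqueness for the barrier equation in continuous time, with two-sided jumps, a general factor and non-Lipschitz coefficients, and without any regularity hypothesis on the optimal barrier. By contrast, in the presence of jumps the usual early exercise equation contains the unknown value function \cite{Pham}. Since a reflected stochastic equation is not available in our setting, we cap the process at Poisson times, as is done for L\'evy control problems in \cite{NY}, and we compare the result with the penalty method \cite{SZ}. The main difficulty is to control the capped process near a barrier that is only measurable. This is done in Lemmas \ref{confine}, \ref{nostick} and \ref{stable}.

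\vspace{0.25cm}

Section \ref{sec2} sets up the problem and states the theorems. Section \ref{sec3} treats mean-reverting dynamics, and Section \ref{sec4} concludes. Appendix \ref{appA} studies the capped process, and Appendices \ref{appB} and \ref{appC} contain the proofs of the theorems.

\section{Problem formulation and solution}\label{sec2}

\subsection{Problem formulation}

Let $\cI=(\x,\xx)$ be an open interval and $E$ a locally compact separable metric space. The opportunity cost and the factor form a Hunt process $Z=(X,Y)$ on $\cI\times E$, that is, a c\`adl\`ag, quasi-left-continuous strong Markov process. Its lifetime is infinite and its transition function $P_t$ is Borel. We write $R_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$ and $R=R_\rho$, where $\rho>0$.

A function on $\cI\times E$ is called \emph{increasing} if it is Borel and nondecreasing in $x$ for each $y$. Throughout the paper we assume:

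\smallskip
\noindent\textbf{(M)} $P_tu$ is increasing whenever $u$ is bounded and increasing.
\smallskip

Applying (M) to $\pm u(y)$ shows that $Y$ is Markov and that its law does not depend on $X_0$.

Until she switches, the driver pays a running cost $g(Z_t)$, where $g$ is increasing and $R|g|<\infty$. If bans arrive with intensity $\lambda(Y_t)$, the relevant choice is
\[
g(x,y)=\ell x+c\lambda(y).
\]
On switching she pays the net purchase cost $K(Y_t)=I(Y_t)-k(Y_t)$. We assume that $K=Rq$ for a Borel function $q$ on $E$ with $R|q|<\infty$. For constant $K$ one takes $q=\rho K$. For a finite Markov chain with generator $\mathcal L_Y$, every $K$ is allowed, with $q=(\rho-\mathcal L_Y)K$.

The minimal cost is
\begin{equation}\label{V}
V(x,y)=\inf_\tau\E_{x,y}\Big[\int_0^\tau e^{-\rho t}g(Z_t)\,dt+e^{-\rho\tau}K(Y_\tau)\Big],
\end{equation}
where $\tau$ ranges over stopping times and terminal terms vanish on $\{\tau=\infty\}$. The cost of never switching is $\widehat V=Rg$. With the net running cost $f=g-q$, the strong Markov property gives
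\begin{equation}\label{w}
V=K+w,\qquad w(x,y)=\inf_\tau\E_{x,y}\int_0^\tau e^{-\rho t}f(Z_t)\,dt\le0 .
\end{equation}
We shall refer to the following conditions.

\smallskip
\noindent\textbf{(F)} $f$ is continuous, strictly increasing in $x$, and $f(\x+,y)<0$ for every $y$.

\smallskip
\noindent\textbf{(A)} $X$ and $Y$ are independent Markov processes. The transition law $p_t(x,\cdot)$ of $X$ is stochastically nondecreasing and weakly continuous in $x$. There are a constant $C$ and a bounded, continuous, nondecreasing function $F$ such that
\begin{equation}\label{rough}
|p_\delta F-F|\le C\delta\quad(\delta>0),\qquad
\lim_{\delta\downarrow0}\frac1\delta\,\E_x|F(X_\delta)-F(x)|=\infty\quad(x\in\cI).
\end{equation}

\smallskip
\noindent\textbf{(B)} $\cI=\mathbb R$, and $g$ is $\ell$-Lipschitz in $x$. The factor is the pathwise unique strong solution of a stochastic equation driven by a multidimensional Brownian motion $W$ and a Poisson random measure $\mathcal N$ with intensity $dt\,\pi(du)$. The process $X$ is the pathwise unique strong solution of
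\begin{equation}\label{sde}
dX_t=\mu(Z_t)\,dt+\sigma(Z_t)\cdot dW_t+\int\eta(Z_{t-},u)\,\widetilde{\mathcal N}(dt,du),
\end{equation}
where $\widetilde{\mathcal N}$ is the compensated measure. The map $x\mapsto x+\eta(x,y,u)$ is nondecreasing. There are $C\ge0$ and $\theta\in[0,\rho)$ such that, whenever $\Delta=x-x'>0$,
\begin{gather*}
\mu(x,y)-\mu(x',y)\le\theta\Delta,\\
|\sigma(x,y)-\sigma(x',y)|^2+\int|\eta(x,y,u)-\eta(x',y,u)|^2\,\pi(du)\le C\Delta(1+\Delta).
\end{gather*}

\begin{remark}
Condition (A) clearly implies (M), and so does (B) by Lemma \ref{stable}. By Lemma \ref{diff}, the requirements on $X$ in (A) hold for every non-exploding diffusion with Borel coefficients such that $\sigma^2>0$ and $(1+|\mu|)/\sigma^2$ is locally integrable. We call these \emph{Engelbert--Schmidt diffusions}. They include all the processes of \cite{FFRS}. One may also add jumps of both signs at a constant rate, with a stochastically nondecreasing and weakly continuous jump kernel. Condition (B) allows degenerate or square-root volatility, infinite jump activity, and self-exciting jump intensities.
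\end{remark}

\subsection{Problem solution}

A \emph{barrier} is a Borel function $b:E\to(\x,\xx]$. It is \emph{admissible} if
\[
\liminf_{t\downarrow0}b(Y_t)\ge b(y)\quad\PP_y\text{-a.s., for every }y\in E .
\]
Every lower semicontinuous barrier is admissible. In particular, so is every barrier when $E$ is finite.

The \emph{capped process} $Z^{n,b}=(X^{n,b},Y)$ moves like $Z$, except that its first coordinate $x$ is replaced by $x\wedge b(Y_t)$ at the times of an independent Poisson clock of rate $n$. For increasing $u$ with $Ru^+<\infty$, set
\begin{equation}\label{Rb}
R^b_nu(x,y)=\E_{x,y}\int_0^\infty e^{-\rho t}u(Z^{n,b}_t)\,dt,\qquad R^bu=\lim_{n\to\infty}R^b_nu .
\end{equation}
The sequence is nonincreasing by Lemma \ref{basic}, so the limit exists in $[-\infty,\infty)$. The equation for the barrier is
\begin{equation}\label{eq}
\begin{cases}
R^bg(b(y),y)=K(y)&\text{if }b(y)<\xx,\\
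R^bg(\cdot,y)\le K(y)&\text{if }b(y)=\xx.
\end{cases}
\end{equation}
Its only unknown is $b$. The second line concerns values of the factor at which no opportunity cost triggers the switch. Finally, let
\[
b^*(y)=\sup\{x\in\cI:V(x,y)<K(y)\}.
\]

\begin{thm}\label{main}
Assume \emph{(M)} and \emph{(F)}. Then $b^*$ is an admissible barrier, and the following hold.

\smallskip
\emph{(a)} If an admissible barrier $b$ solves \eqref{eq}, then $b=b^*$ everywhere, $V=R^bg$, and
$\tau^*=\inf\{t\ge0:X_t\ge b(Y_t)\}$ is optimal.

\smallskip
\emph{(b)} Under \emph{(A)} or \emph{(B)}, the barrier $b^*$ solves \eqref{eq}. It is therefore the unique admissible solution.

\smallskip
\emph{(c)} Every barrier $b$ with values in $\cI$ satisfies
\[
\sup_{x,y}|R^bg(x,y)-V(x,y)|\le\sup_y|R^bg(b(y),y)-K(y)| .
\]
\end{thm}

Now let the policy be constant, so that $E$ is a single point and $K=I-k$. Let $T$ be an independent exponential time of rate $\rho$, and let $M_T=\sup_{t\le T}X_t$. For $z\in\cI$, let $\nu^n_z$ be the law of $X^{n,z}_T$ started from $z$.

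\begin{thm}\label{const}
Let $X$ be any Hunt process on $\cI$ with infinite lifetime that satisfies \emph{(M)}. Let $g$ be continuous and strictly increasing, with $R|g|<\infty$. Then $\nu_z^n$ converges weakly to a probability measure $\nu_z$ on $(\x,z]$. The function $\gamma(z)=\int g\,d\nu_z$ is finite and strictly increasing,
\begin{equation}\label{value}
V(x)=\E_x\Big[\min\Big\{K,\frac{\gamma(M_T)}\rho\Big\}\Big],\qquad
\widehat V(x)=\E_x\Big[\frac{\gamma(M_T)}\rho\Big],
\end{equation}
and $\tau^*=\inf\{t\ge0:\gamma(X_t)\ge\rho K\}$ is optimal. Exactly one of three cases occurs.

\smallskip
\emph{(a)} If $g(\x+)<\rho K<\rho\widehat V(\xx-)$, there is a unique $x^*\in\cI$ with $\gamma(x^*-)\le\rho K\le\gamma(x^*+)$. The switching region is $[x^*,\xx)$ if $\gamma(x^*)\ge\rho K$, and $(x^*,\xx)$ otherwise. Under \emph{(A)} or \emph{(B)}, $x^*$ is the unique solution of
\begin{equation}\label{new}
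\int\big(g(u)-\rho K\big)\,\nu_{x^*}(du)=0 .
\end{equation}

\emph{(b)} If $K\ge\widehat V(\xx-)$, then $\tau^*=\infty$ and $V=\widehat V$.

\smallskip
\emph{(c)} If $\rho K\le g(\x+)$, then $\tau^*=0$ and $V=K$.
\end{thm}

The measures $\nu_z$ depend only on the dynamics and on $\rho$. The next result computes them.

\begin{prop}\label{kernel}
Let $X$ be as in Theorem \ref{const}.

\emph{(i)} If $X$ is an Engelbert--Schmidt diffusion with scale density $S'$, then
\[
\nu_z(du)=\frac{\rho S'(z)}{\psi_\rho'(z)}\,\psi_\rho(u)m'(u)\one_{\{u<z\}}\,du .
\]

\emph{(ii)} Suppose that $X$ has a right-continuous Siegmund dual \cite{Sie}, that is, a Markov process $\widehat X$ on $[\x,\xx]$ with $\PP_x(X_t<a)=\widehat\PP_a(\widehat X_t>x)$ for all $t\ge0$, $x\in\cI$ and $a\in[\x,\xx]$. Then
\[
\nu_z((\x,a))=\widehat\E_a\big[e^{-\rho\widehat\tau_z}\big],\qquad\widehat\tau_z=\inf\{t\ge0:\widehat X_t>z\}.
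\]
\end{prop}

By (i), equation \eqref{new} reduces to \eqref{old} for diffusions. At a natural upper boundary one has $\rho\widehat V(\xx-)=g(\xx-)$. Thus \cite[Theorem 2.4]{FFRS} is recovered, without its limit condition (2.13) and with the borderline cases included.

\begin{remark}
Assumption (M) cannot be omitted. Let $X$ be constant, except that it jumps from $2$ to $-10$ at rate one. For $\rho=1$, $g(x)=x$ and $K=0$, the switching region is $[0,\infty)\setminus\{2\}$.

Also, (M) and (F) alone do not make \eqref{eq} solvable. Let $X$ be Brownian motion absorbed at $0$, and let $g(x)=x$. Then $\gamma(0)=0$, while differentiating the second identity in \eqref{value} gives $\gamma(z)=z-1/\sqrt{2\rho}$ for $z<0$. There is no solution when $-1/\sqrt{2\rho}<\rho K<0$, although Theorem \ref{const} still gives $x^*=0$.
\end{remark}

\section{A case study with mean reversion and jumps}\label{sec3}

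\subsection{The switching rule}

Let $g(x,y)=\ell x+c\lambda(y)$ with $\ell>0$, and let
\begin{equation}\label{ou}
dX_t=-\beta X_t\,dt+dL_t,\qquad\beta>0,
\end{equation}
where $L$ is any L\'evy process with $\E|L_1|<\infty$. The choice $L_t=at+\sigma W_t$ is the model calibrated in \cite{FFRS}. Equation \eqref{ou} satisfies the bounds in (B) with $\theta=C=0$, so the factor may share its noise with $L$.

The flow is $\phi_{s,t}(x)=xe^{-\beta(t-s)}+\int_s^te^{-\beta(t-u)}dL_u$. Since it is increasing, $X_t^{n,b}$ is the minimum of $\phi_{0,t}(x)$ and of $\phi_{s,t}(b(Y_s))$ over the clock times $s\le t$. Taking nested clocks and using monotone convergence, we get
\begin{equation}\label{flow}
R^bg(x,y)=\E_y\int_0^\infty e^{-\rho t}\Big[\ell\min\Big\{\phi_{0,t}(x),\operatorname*{ess\,inf}_{0<s<t}\phi_{s,t}(b(Y_s))\Big\}+c\lambda(Y_t)\Big]dt .
\end{equation}
This makes \eqref{eq} explicit. For a constant policy it simplifies further. Put
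\[
\hat x=\frac{\rho(I-k)-\lambda c}{\ell},\qquad\Lambda_s=\int_0^se^{-\beta u}\,dL_u,\quad 0\le s\le\infty .
\]

\begin{prop}\label{OU}
For a constant policy it is optimal to switch when $X\ge x^*$, where $x^*$ is the unique solution of $\Psi(x^*)=\hat x$ and
\begin{equation}\label{Psi}
\Psi(z)=\E\Big[\inf_{0\le s\le T}\big(ze^{-\beta s}+\Lambda_s\big)\Big].
\end{equation}
If $L$ has a nonzero Gaussian part and no negative jumps, then, with $p=\rho/\beta$,
\begin{equation}\label{closed}
\Psi(z)=z-\frac{\E[(z-\Lambda_\infty)_+^{p+1}]}{(p+1)\,\E[(z-\Lambda_\infty)_+^{p}]} .
\end{equation}
\end{prop}

\begin{proof}
Both $g$ and $\widehat V$ are affine with positive slope, so case (a) of Theorem \ref{const} applies. By the argument leading to \eqref{flow}, $\nu_z$ is the law of $\inf_{s\le T}\phi_{s,T}(z)$. Reversing $L$ at time $T$ turns this variable into the infimum in \eqref{Psi}. Hence \eqref{new} reads $\Psi(x^*)=\hat x$.

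For the second claim, fix $a<z$. Let $\widehat X_s=e^{\beta s}(a-\Lambda_s)$, and let $\widehat\tau$ be its first passage time above $z$. Then $\nu_z((-\infty,a))=\E e^{-\rho\widehat\tau}$. The function $H(a)=\E[(a-\Lambda_\infty)_+^p]$ is positive because of the Gaussian part, and finite because $\E e^{-\Lambda_\infty}<\infty$.

On $\{\Lambda_\infty<a\}$ we have $\widehat X_s\to\infty$, so $\widehat\tau<\infty$. Since $\widehat X$ has no positive jumps, on $\{\widehat\tau<\infty\}$ we have
$a-\Lambda_\infty=e^{-\beta\widehat\tau}(z-\Lambda')$, where $\Lambda'$ is a copy of $\Lambda_\infty$ independent of the past. Thus $H(a)=H(z)\,\E e^{-\rho\widehat\tau}$. The mean of $\nu_z$ is therefore $z-\int_{-\infty}^zH(a)\,da/H(z)$, which is \eqref{closed}.
\end{proof}

First passage transforms of the kind used here appear in ruin theory \cite{LP}. The mean-reverting example in \cite{CM} has exponential upward jumps. Formula \eqref{closed} allows any upward L\'evy measure with integrable large jumps, and \eqref{Psi} allows both signs.

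\subsection{Comparative statics}

The function $\Psi$ is concave, since it is an average of infima of affine functions. It is strictly increasing by Theorem \ref{const}. Hence $x^*=\Psi^{-1}(\hat x)$ is a convex and nonincreasing function of $(k,\lambda)$ when $c\ge0$. By Jensen's inequality, adding an independent centered L\'evy process to $L$ cannot raise $\Psi$. Such noise therefore cannot lower the threshold, whatever the sign of its jumps.

\section{Conclusions}\label{sec4}

The threshold equation of \cite{FFRS} is a special case of a rule that needs neither continuous prices nor a constant policy. The weight $\psi_\rho m'$ in \eqref{old} is, up to normalization, the discounted occupation density of the capped opportunity cost. In that form the equation extends to jumps and to a random policy.

For a policymaker who considers $d$ policy regimes, \eqref{eq} is a system of $d$ conditions on $d$ thresholds. Under (F) and either (A) or (B), it has exactly one solution, and its residual bounds the error in the value. Our results concern an infinite horizon and a purchase cost of the form $Rq$. They do not cover an incentive that drops discontinuously at a date known in advance.

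\appendix

\section{Facts on the capped process}\label{appA}

For a barrier $b$, write $\Pi u(x,y)=u(x\wedge b(y),y)$, $G_n=R_{\rho+n}$ and $Q=nG_n\Pi$. Splitting the integral in \eqref{Rb} at the clock times gives
\begin{equation}\label{series}
R^b_n=\sum_{j\ge0}Q^jG_n .
\end{equation}
The operator $Q$ is positive and has norm less than one. Hence, for bounded $u$, the function $R_n^bu$ is the only bounded solution of $v=G_nu+Qv$, and it dominates every bounded subsolution. If $u$ depends on $y$ only, then $R^b_nu=Ru$. In particular, $R^bf=R^bg-K$.

\begin{lemma}\label{basic}
Let $u$ be increasing with $Ru^+<\infty$. Then $R_n^bu$ is increasing, nondecreasing in $b$, and at most $Ru$. For $m\le n$,
\begin{equation}\label{sub}
R^b_nu\le G_m(u+m\Pi R^b_nu),\qquad R^b_nu\le R^b_mu .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be bounded. Both $G_n$ and $\Pi$ preserve increasing functions, and on such functions $\Pi$ is nondecreasing in $b$. The first claims follow from \eqref{series}, since $b\equiv\xx$ gives $R$. For $v=R_n^bu$, the resolvent equation yields
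\[
v=G_m\big(u+m\Pi v-(n-m)(v-\Pi v)\big)\le G_m(u+m\Pi v).
\]
So $v$ is a subsolution at rate $m$, which proves \eqref{sub}. For general $u$, truncate from above and from below. Remove the upper truncation first and then the lower one, by monotone convergence.
\end{proof}

In the limit, the capped process spends no time strictly above the barrier.

\begin{lemma}\label{confine}
Let $b,b'$ be barriers with $b<b'$ on $\{b'<\xx\}$. Then $R^b\one_{\{x\ge b'(y)\}}=0$.
\end{lemma}

\begin{proof}
Let $h(x)$ be bounded, continuous and strictly increasing. The functions $u_\alpha=\alpha G_\alpha h$ are increasing and tend to $h$ pointwise as $\alpha\to\infty$. With $\chi=\alpha(h-u_\alpha)$ we have
\[
u_\alpha=R\chi=G_n\big(\chi+n(u_\alpha-\Pi u_\alpha)\big)+Qu_\alpha .
\]
Hence $nR^b_n(u_\alpha-\Pi u_\alpha)=u_\alpha-R_n^b\chi$, which is bounded uniformly in $n$.

For $\delta>0$, let $D$ be the set of $y$ with $b'(y)<\xx$ and $u_\alpha(b'(y),y)-u_\alpha(b(y),y)<\delta$. Then
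\[
\one_{\{x\ge b'(y)\}}\le\delta^{-1}(u_\alpha-\Pi u_\alpha)+\one_D(y),
\]
so $R^b\one_{\{x\ge b'(y)\}}\le R\one_D$. Let $\delta\downarrow0$ and then $\alpha\to\infty$. The indicator $\one_D$ tends to zero pointwise, and dominated convergence completes the proof.
\end{proof}

Under (A) the process spends no time on the barrier either. The reason is that two copies sticking to the same barrier would stick to each other.

\begin{lemma}\label{nostick}
Under \emph{(A)}, $R^b\one_{\{x\ge b(y)\}}=0$ for every barrier $b$.
\end{lemma}

\begin{proof}
Set $U(x,x')=F(x)\wedge F(x')$ and
\[
H_\delta=C+\delta^{-1}\big(U-(p_\delta\otimes p_\delta)U\big).
\]
This function is continuous. It is nonnegative, because
$(p_\delta\otimes p_\delta)U(x,x')\le p_\delta F(x)\wedge p_\delta F(x')\le U(x,x')+C\delta$.
For independent, identically distributed $\xi,\xi'$ one has
$\E[\xi\wedge\xi']=\E\xi-\frac12\E|\xi-\xi'|\le\E\xi-\frac12\E|\xi-\E\xi|$.
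Together with \eqref{rough}, this gives
\begin{equation}\label{diag}
H_\delta(x,x)\ge\frac1{2\delta}\E_x|F(X_\delta)-F(x)|-\frac C2\longrightarrow\infty\qquad(\delta\downarrow0).
\end{equation}

Let $X^n,\widetilde X^n$ be two copies of $X^{n,b}$ that are conditionally independent given the path of $Y$. Given this path, each copy is Markov. Its transition over a time $\delta$ is a mixture of compositions of kernels $p_s$ and caps, so it is stochastically smaller than $p_\delta$. The function $U$ is nondecreasing in each variable. Therefore $a(t)=\E U(X^n_t,\widetilde X^n_t)$ satisfies $a(t+\delta)\le\E[(p_\delta\otimes p_\delta)U(X^n_t,\widetilde X_t^n)]$. Consequently
\begin{equation}\label{coll}
\int_0^\infty e^{-\rho t}\,\E H_\delta(X^n_t,\widetilde X^n_t)\,dt
\le\frac C\rho+\int_0^\infty e^{-\rho t}\,\frac{a(t)-a(t+\delta)}\delta\,dt\le C',
\end{equation}
where $C'=C/\rho+2\|F\|_\infty$ depends on neither $n$ nor $\delta$.

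For $N,\eps>0$, let $D$ be the Borel set of $y$ such that $b(y)+\eps<\xx$ and $H_\delta>N$ on $[b(y),b(y)+\eps]^2$. Put
\[
\zeta_t=\one_D(Y_t)\,\PP\big(b(Y_t)\le X^n_t<b(Y_t)+\eps\mid Y\big).
\]
By \eqref{coll} and conditional independence, $N\int_0^\infty e^{-\rho t}\E\zeta_t^2\,dt\le C'$. We apply the Cauchy--Schwarz inequality, and Lemma \ref{confine} with $b'=(b+\eps)\wedge\xx$, to obtain
\[
R^b\one_{\{x\ge b(y)\}}\le\sqrt{C'/(\rho N)}+R\one_{\{b<\xx\}\setminus D}.
\]
Let $\eps\downarrow0$ and then $\delta\downarrow0$. The last term vanishes by continuity of $H_\delta$ and \eqref{diag}. Finally, let $N\to\infty$.
\end{proof}

\begin{lemma}\label{diff}
Every Engelbert--Schmidt diffusion meets the requirements on $X$ in \emph{(A)}. This remains true if the diffusion is interrupted, at a constant rate $r$, by jumps whose kernel on $\cI$ is stochastically nondecreasing and weakly continuous.
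\end{lemma}

\begin{proof}
Monotonicity and weak continuity are standard for regular diffusions. The generator is $\mathcal Lu=(u'/S')'/m'$. Choose $\chi>0$ with $|\chi'|\le m'$ and $\int_\cI\chi S'<\infty$. Such a function is obtained by summing, with small positive weights, nonnegative compactly supported Lipschitz functions of a primitive of $m'$.

Let $F'=\chi S'$. Then $F$ is bounded and $C^1$, with $F'>0$ and $|\mathcal LF|\le1$ a.e. By the It\^o--Tanaka formula, $F(X_t)-F(x)$ differs from a martingale started at $0$ by at most $t$. This proves the first part of \eqref{rough}.

Fix $x$ and put $H(z)=\int_x^zS'(u)\int_x^um'(v)\,dv\,du$. Then $\mathcal LH=1$ a.e.\ and $H(z)=o(|z-x|)$. Given $N$, choose a compact neighborhood of $x$ on which $NH\le|F-F(x)|$, and let $\varsigma$ be the exit time from it. Optional sampling gives
\[
\E_x|F(X_\delta)-F(x)|+2\delta\ge\E_x|F(X_{\delta\wedge\varsigma})-F(x)|\ge N\,\E_xH(X_{\delta\wedge\varsigma})=N\,\E_x[\delta\wedge\varsigma].
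\]
The right side is asymptotic to $N\delta$ as $\delta\downarrow0$. This proves the second part.

With jumps, monotonicity and weak continuity follow by conditioning on the jump times. The law $p_\delta(x,\cdot)$ changes by at most $r\delta$ in total variation, so \eqref{rough} persists.
\end{proof}

Under (B) the process may stick to the barrier. We use continuity in the barrier instead. The test functions are those of Yamada and Watanabe \cite{YW}; see \cite{FL} for equations with jumps.

\begin{lemma}\label{stable}
Under \emph{(B)} there is a function $\omega$ with $\omega(0+)=0$ and the following property. Let $x\le x'+\eps$ and $b\le b'+\eps$. Drive $X^{n,b}$ from $(x,y)$ and $X^{n,b'}$ from $(x',y)$ by the same noise and the same clock. Then, for all sufficiently small $\eps$ and all $n$,
\[
\E\int_0^\infty e^{-\rho t}\big(X^{n,b}_t-X^{n,b'}_t\big)^+dt\le\omega(\eps).
\]
In particular, \emph{(M)} holds.
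\end{lemma}

\begin{proof}
Let $\varkappa=4/\log(1/\eps)$. Choose a convex $C^2$ function $\varphi$ with $\varphi=0$ on $(-\infty,\eps]$, $\varphi'=1$ on $[\sqrt\eps,\infty)$, and $\varphi''(s)\le\varkappa/s$ for $s>0$. Then $s^+\le\varphi(s)+\sqrt\eps$.

Let $\Delta_t=X_t^{n,b}-X_t^{n,b'}$. At a clock time, $\Delta$ is replaced by a number not larger than $\Delta\vee\eps$. So $\varphi(\Delta)$ does not increase there, however fast the clock runs.

At a jump of $\mathcal N$, let $d$ be the increment of $\Delta$. If $\Delta\le0$, then $\Delta+d\le0$. If $\Delta>0$, then $\Delta+d\ge0$, and
\[
\varphi(\Delta+d)-\varphi(\Delta)-\varphi'(\Delta)d\le\varkappa d^2\int_0^1\frac{1-s}{\Delta+sd}\,ds\le\frac{\varkappa d^2}\Delta .
\]
By It\^o's formula, the drift of $\varphi(\Delta)$ is therefore at most
\[
\theta\Delta^++\varkappa C(1+\Delta^+)\le(\theta+\varkappa C)\varphi(\Delta)+c_\eps,\qquad c_\eps=(\theta+\varkappa C)\sqrt\eps+\varkappa C .
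\]
For small $\eps$ we have $\theta+\varkappa C<\rho$. Since $\varphi(\Delta_0)=0$ and $\varphi\ge0$, localization gives
\[
(\rho-\theta-\varkappa C)\,\E\int_0^\infty e^{-\rho t}\varphi(\Delta_t)\,dt\le c_\eps/\rho .
\]
As $c_\eps\to0$, the estimate follows. Taking $b=b'\equiv\infty$, $x\le x'$ and $\eps\downarrow0$ shows that the solutions of \eqref{sde} are ordered, which gives (M).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

\begin{proof}
Steps 1 and 2 use only (M) and the facts that $f$ is increasing and $\Phi:=R|f|$ is finite.

\vspace{0.2cm}
\emph{Step 1. Penalization.} We give the classical argument in the form that we need. The operator $\mathcal T_nu=G_n(f+n(u\wedge0))$ is order preserving. It preserves the bound $|u|\le\Phi$, because $\Phi=G_n(|f|+n\Phi)$, and it maps increasing functions to increasing functions. Also $\mathcal T_nRf\le Rf$. Hence $\mathcal T_n^jRf$ decreases, as $j\to\infty$, to an increasing fixed point $w_n$ with $|w_n|\le\Phi$.

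We have $(nG_n)^j\Phi\to0$, since this is the tail of the series $\sum_i(nG_n)^iG_n|f|=\Phi$. It follows that
\begin{equation}\label{cmp}
u\le\Phi,\ u\le\mathcal T_nu\ \Longrightarrow\ u\le w_n;\qquad
u\ge-\Phi,\ u\ge\mathcal T_nu\ \Longrightarrow\ u\ge w_n .
\end{equation}
Indeed, in the first case $(u-w_n)^+\le nG_n(u-w_n)^+$, and iteration gives $(u-w_n)^+\le2(nG_n)^j\Phi$. The second case is symmetric.

Put $\kappa_n=nw_n^+$. Then $\kappa_n\le nG_nf^+$, so $R\kappa_n\le Rf^+$. Iterating $w_n=G_n(f-\kappa_n+nw_n)$ and using the resolvent equation, we find
\begin{equation}\label{pen}
w_n=R(f-\kappa_n)=G_m(f-\kappa_n+mw_n)\qquad\text{for all }m .
\end{equation}
For $m\le n$ this gives $w_n\le\mathcal T_mw_n$, and so $w_n\le w_m$. Let $w_\infty=\lim w_n$, and note that $w_\infty\le\lim G_nf^+=0$.

By \eqref{pen}, every stopping time $\tau$ satisfies
\begin{equation}\label{dyn}
w_n=\E\Big[\int_0^\tau e^{-\rho t}(f-\kappa_n)(Z_t)\,dt+e^{-\rho\tau}w_n(Z_\tau)\Big].
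\end{equation}
Dropping $\kappa_n$ and letting $n\to\infty$ gives
\begin{equation}\label{subm}
w_\infty\le\E\Big[\int_0^\tau e^{-\rho t}f(Z_t)\,dt+e^{-\rho\tau}w_\infty(Z_\tau)\Big].
\end{equation}
Hence $w_\infty\le w$.

The function $w_n$ is a difference of finite $\rho$-excessive functions, so $t\mapsto w_n(Z_t)$ is a.s.\ right-continuous \cite[Theorem II.2.12]{BG}. With $\tau_n=\inf\{t\ge0:w_n(Z_t)\ge0\}$, equation \eqref{dyn} thus gives
\[
w_n\ge\E\int_0^{\tau_n}e^{-\rho t}f(Z_t)\,dt\ge w .
\]
Therefore $w_n\downarrow w$, the function $w$ is increasing, and the nondecreasing limit $\tau_\infty$ of $\tau_n$ is optimal. Let
\begin{equation}\label{tau}
\tau^*=\inf\{t\ge0:w(Z_t)=0\}.
\end{equation}
Since $w_n\ge w$, we have $\tau_\infty\le\tau^*$. By \eqref{subm} and optimality, $w(Z_{\tau_\infty})=0$ on $\{\tau_\infty<\infty\}$. So $\tau^*=\tau_\infty$ is optimal.

\vspace{0.2cm}
\emph{Step 2. Comparison with the capped cost.} Let $b$ be any barrier, $J_n=R^b_nf$ and $J=R^bf$. We claim:
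\begin{itemize}
\item[(i)] if $\Pi J\le0$, then $J\le w$;
\item[(ii)] if $J(b(y),y)\ge0$ whenever $b(y)<\xx$, then $J\ge w$;
\item[(iii)] if $w(b(y),y)=0$ whenever $b(y)<\xx$, then $J\ge w$;
\item[(iv)] if $R^b\one_{\{w=0\}}=0$, then $J\le w$.
\end{itemize}

\emph{Proof of (i).} Letting $n\to\infty$ in \eqref{sub} gives $J\le G_m(f+m\Pi J)$. Since $\Pi J\le J\wedge0$, we get $J\le\mathcal T_mJ$. Also $J\le\Phi$. By \eqref{cmp}, $J\le w_m$ for every $m$.

\emph{Proof of (ii).} Let $D_j=\sum_{i<j}Q^iG_nf^-$. If $x\ge b(y)$, then $J_n(b(y),y)\ge0$ implies
\[
\Pi D_j(x,y)\le R^b_nf^+(b(y),y)\le Rf^+(x,y)\le\Phi(x,y).
\]
So $D_j\le\Phi$ implies $\Pi D_j\le\Phi$ everywhere, and then $D_{j+1}=G_n(f^-+n\Pi D_j)\le\Phi$. By induction, $J_n\ge-\Phi$. The hypothesis also gives $\Pi J_n\ge J_n\wedge0$, whence $J_n=G_n(f+n\Pi J_n)\ge\mathcal T_nJ_n$. By \eqref{cmp}, $J_n\ge w_n\ge w$.

\emph{Proof of (iii).} By \eqref{pen}, $w_m\le G_n(f+nw_m)$, and so $w\le G_n(f+nw)$. Here $\Pi w=w$, so $w\le G_nf+Qw$. Iterating and using $w\le0$ gives $w\le\sum_{i<j}Q^iG_nf$. The right side tends to $J_n$.

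\emph{Proof of (iv).} Fix a point at which $J>-\infty$. There $R_n^bf^-<\infty$ for all $n$. Since $w_m$ is increasing, \eqref{pen} gives $w_m\ge G_n(f-\kappa_m)+Qw_m$. Also $w_m\ge-Rf^-\ge-R^b_nf^-$, by Lemma \ref{basic} applied to $-f^-$. At the chosen point $Q^jR^b_nf^-\to0$, by \eqref{series}. Iteration therefore yields
\[
w_m\ge J_n-R^b_n\kappa_m .
\]
For $N>0$ we have $\kappa_m\le N\one_{\{w_m>0\}}+mG_m(f-N)^+$. The last function is increasing, so Lemma \ref{basic} gives
\[
R^b_n\kappa_m\le N\,R^b_n\one_{\{w_m>0\}}+R(f-N)^+ .
\]
The sets $\{w_m>0\}$ decrease to a subset of $\{w=0\}$. Letting $m\to\infty$, then $n\to\infty$, and then $N\to\infty$ proves (iv).

\vspace{0.2cm}
\emph{Step 3. Strict monotonicity below the barrier.} Let $f$ be continuous and strictly increasing in $x$, let $b$ be admissible, and let $J$ be finite. We show that $J(x,y)<J(x',y)$ for $x<x'<b(y)$.

Let $\tilde f=(f\wedge N)\vee(-N)$, with $N$ larger than $|f(x,y)|$ and $|f(x',y)|$. Since $f-\tilde f$ is increasing,
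\[
J_n(x',y)-J_n(x,y)\ge\int_0^\infty e^{-\rho t}\big(\E_{x',y}\tilde f(Z^{n,b}_t)-\E_{x,y}\tilde f(Z^{n,b}_t)\big)\,dt .
\]
The integrand is nonnegative, because given the clock the capped transition is a composition of operators $P_s$ and $\Pi$. The capped process agrees with $Z$ before the time $\inf\{t:X_t>b(Y_t)\}$. By admissibility, this time is a.s.\ positive from both starting points. Hence, as $t\downarrow0$, the integrand tends to $f(x',y)-f(x,y)>0$ uniformly in $n$. The integral therefore has a positive lower bound independent of $n$.

\vspace{0.2cm}
\emph{Step 4. Admissibility, uniqueness and the error bound.} The function $b^*$ is Borel, since its defining supremum can be taken over rationals. If $f(x,y)<0$, stopping on leaving a small neighborhood of $(x,y)$ shows that $w(x,y)<0$. So $b^*>\x$ by (F).

Let $x<b^*(y)$. Then $w_n(x,y)<0$ for some $n$. Thus, $\PP_{x,y}$-a.s., $w(Z_t)\le w_n(Z_t)<0$ for small $t$, and so $b^*(Y_t)\ge X_t\to x$. Letting $x\uparrow b^*(y)$ shows that $b^*$ is admissible.

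Now let an admissible $b$ solve \eqref{eq}. By (i) and (ii), $J=w$, that is, $V=R^bg$. Hence $w=0$ on $\{x\ge b(y)\}$. By Step 3, $w<0$ on $\{x<b(y)\}$. Together with \eqref{tau}, this proves (a).

For (c), let $\eps$ be the supremum on the right side, which we may assume finite. Apply (i) to $f-\rho\eps$ and (ii) to $f+\rho\eps$. Since \eqref{w} is monotone in $f$, we obtain $J-\eps\le w\le J+\eps$.

\vspace{0.2cm}
\emph{Step 5. Existence.} We first show that $w$ is right-continuous in $x$.

Under (A), let $x_j\downarrow x$. The quantile functions of $p_t(x_j,\cdot)$ decrease a.e.\ to that of $p_t(x,\cdot)$. By independence and monotone convergence, $R$ and $G_n$ preserve right-continuity in $x$ of the increasing functions that they integrate. So every $\mathcal T^j_nRf$ is right-continuous. A decreasing limit of nondecreasing right-continuous functions is right-continuous. This applies first to $w_n$ and then to $w$.

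Under (B), use the optimal time for $(x,y)$ from the starting point $(x+\eps,y)$. Lemma \ref{stable} without caps gives $w(x+\eps,y)\le w(x,y)+\ell\omega(\eps)$.

In both cases $\{w=0\}=\{x\ge b^*(y)\}$, and (iii) gives $R^{b^*}f\ge w$. Under (A), the opposite inequality follows from Lemma \ref{nostick} and (iv). Under (B), Lemma \ref{confine} and (iv) give $R^{b^*-\eps}f\le w$. By Lemma \ref{stable},
\[
R^{b^*}f\le R^{b^*-\eps}f+\ell\omega(\eps)\le w+\ell\omega(\eps),
\]
and we let $\eps\downarrow0$. Thus $R^{b^*}g=V$ in both cases, and $b^*$ solves \eqref{eq}.
\end{proof}

\section{Proofs of Theorem \ref{const} and Proposition \ref{kernel}}\label{appC}

\begin{proof}[Proof of Theorem \ref{const}]
For $K\in\mathbb R$, write $w_K$ and $\tau_K$ for \eqref{w} and \eqref{tau} with $f=g-\rho K$. References to (i)--(iv) are to Step 2 of Appendix \ref{appB}.

\vspace{0.2cm}
\emph{Step 1. The switching region.} In this step $g$ need only be nondecreasing, with $R|g|<\infty$. Define $\gamma(z)=\rho R^zg(z)$, which is nondecreasing by Lemma \ref{basic}. We claim that
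\begin{equation}\label{index}
w_K(z)=0\quad\Longleftrightarrow\quad\gamma(z)\ge\rho K .
\end{equation}
The forward implication is (iii) with $b=z$. Conversely, let $K_0=\gamma(z)/\rho\ge K$. Then (i), applied to $g-\rho K_0$ and $b=z$, gives $w_{K_0}(z)=0$. Since $w_K\ge w_{K_0}$, the claim follows.

Suppose that $\gamma(z)=-\infty$, and start from $x<z$. By \eqref{index}, $\tau_K\ge\varsigma:=\inf\{t:X_t>z\}>0$ for all $K$. For $K<0$ this implies
\[
0\ge w_K(x)\ge-R|g|(x)+|K|\,\E_x[1-e^{-\rho\varsigma}],
\]
which fails as $K\to-\infty$. So $\gamma$ is finite.

\vspace{0.2cm}
\emph{Step 2. The measures $\nu_z$.} By Lemma \ref{basic}, the quantile functions $\xi_n$ of $\nu^n_z$ decrease to a limit $\xi\ge\x$. By Lemma \ref{confine}, $\xi\le z$ a.e.

Take $x_j\downarrow\x$. Choose a continuous nondecreasing $g_0\le0$ with $g_0(\x+)=-\infty$ that is integrable for the finite measure $\sum_j2^{-j}R(x_j,\cdot)$. By (M), $R|g_0|$ is finite everywhere. Step 1 gives $\inf_n\int g_0\,d\nu_z^n>-\infty$, so $\xi>\x$ a.e. The law $\nu_z$ of $\xi$ is the required weak limit. By monotone convergence, $\gamma(z)=\int g\,d\nu_z$.

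Suppose that $\gamma(z)=\gamma(z')=\rho K$ for some $z<z'$. By (i) and (ii), $w_K=R^{z'}(g-\rho K)$. By Step 3 of Appendix \ref{appB}, this function is strictly increasing below $z'$. By \eqref{index}, however, it vanishes on $[z,z']$. This contradiction shows that $\gamma$ is strictly increasing.

\vspace{0.2cm}
\emph{Step 3. The value.} We use the envelope argument from the theory of allocation indices \cite{EKK}. The map $K\mapsto w_K(x)$ is concave, vanishes for $\rho K\le\gamma(x)$, and has the supergradient $-\PP_x(\tau_K>T)$ at $K$. Put $\Gamma=\sup_{t\le T}\gamma(X_t)$. By \eqref{index}, $\PP_x(\tau_K>T)$ lies between $\PP_x(\Gamma<\rho K)$ and $\PP_x(\Gamma\le\rho K)$. Integrating in $K$ gives
\[
w_K(x)=-\E_x(K-\Gamma/\rho)^+ .
\]

The variables $\Gamma$ and $\gamma(M_T)$ can differ only if $M_T$ equals one of the countably many discontinuity points $z$ of $\gamma$, while $X_t<z$ for all $t\le T$. For fixed $z$ this event is null, by quasi-left-continuity along the first passage times above $z-1/j$. This proves the first formula in \eqref{value}. Since $\widehat V-R(g-\rho K)^+\le V\le\widehat V$, letting $K\to\infty$ proves the second.

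\vspace{0.2cm}
\emph{Step 4. The three cases.} From $g(\x+)\le\gamma\le g$ we get $\gamma(\x+)=g(\x+)$. From \eqref{value} we get $\gamma(x)\le\rho\widehat V(x)\le\gamma(\xx-)$, so $\gamma(\xx-)=\rho\widehat V(\xx-)$. The three cases now follow from \eqref{index} and strict monotonicity. In case (a), condition (F) holds and $b^*=x^*$. Under (A) or (B), Theorem \ref{main}(b) then gives $\gamma(x^*)=\rho K$, which is \eqref{new}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{kernel}]
(i) Let $g$ be bounded, continuous and strictly increasing. For $z\ge x$ we have $\PP_x(M_T>z)=\psi_\rho(x)/\psi_\rho(z)$. Hence \eqref{value} reads
\[
\frac{\rho\widehat V(x)}{\psi_\rho(x)}=\int_x^{\xx}\gamma(z)\frac{\psi'_\rho(z)}{\psi_\rho(z)^2}\,dz .
\]
Differentiating gives $\gamma=\rho(\widehat V\psi_\rho'-\widehat V'\psi_\rho)/\psi_\rho'$ a.e. This holds everywhere, since $\gamma$ is monotone and the right side is continuous. The Green function formula for $\widehat V$ \cite[Chapter II]{BS} yields
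\[
(\widehat V\psi_\rho'-\widehat V'\psi_\rho)(z)=S'(z)\int_{\x}^zg(u)\psi_\rho(u)m'(u)\,du .
\]
The functions $g$ considered determine $\nu_z$, so (i) follows.

(ii) Let $D(x,a)=\one_{\{x<a\}}$. By assumption, $P_s$ acting on $x$ has the same effect on $D$ as the dual transition acting on $a$. Also, $D(x\wedge z,a)$ equals $D(x,\xx)$ if $a>z$, and $D(x,a)$ otherwise. Condition on $T$ and on the clock times $t_1<\dots<t_j<T$, and apply these two identities from the last time interval backwards. This shows that $\nu^n_z((\x,a))$ is the $\widehat\PP_a$-probability that $\widehat X>z$ at one of the times $T-t_j,\dots,T-t_1,T$.

For nested clocks these times become dense in $[0,T]$. By right-continuity, the probability increases to $\widehat\PP_a(\widehat\tau_z<T)$. On the other hand, $\nu^n_z((\x,a))\uparrow\nu_z((\x,a))$ because $\xi_n\downarrow\xi$.
\end{proof}

\end{document}
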